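# Reweighting Retrieved Context with Linear Attention: Sharp Width–Risk Bounds at Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieved examples differ in reliability, and their rank in the prompt tells a model how far to trust each one. We determine how much of this information bidirectional linear self-attention (LSA) can use when its depth, heads, weights and additive positional embeddings are unrestricted. For Gaussian regression with an arbitrary noise profile, we prove a finite-sample risk lower bound that depends on the network only through its width $D$. In effect, the network can give individual weights to about $D$ examples and must give one common weight to all the others. A two-layer construction realizes this weighting.

Under the Distance-Proportional Noise (DPN) model studied by Lad and Hao, with $n$ retrieved examples, we obtain the exact leading constant of the optimal risk as a function of $D/n$. Their ordinary least squares constant is optimal for $D=o(n)$, and reaching the Bayes risk requires $D\ge(1-o(1))n$. When half the prompt consists of very noisy examples at known positions, the optimal risk is asymptotically $d/D$ for $1\ll D\le n/2$, against a Bayes risk of $d/n$. A causal mask removes the obstruction: three causal layers of width $O(d^2)$ attain the Bayes risk in both models.

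## 1 Introduction

Lad and Hao [1] study retrieval in a linear model where the $i$-th retrieved example has covariate spread and label variance proportional to $i^q$. They show that ordinary least squares (OLS) on the pooled data has excess risk

$$
\frac{(q+1)^2}{2q+1}\cdot\frac{d\sigma^2}{n}\,(1+o(1)),\tag{1}
$$

whereas the risk of an untrained LSA layer diverges. They attribute the difference to uniform aggregation, and they leave open whether trained attention can learn to reweight the retrieved context.

One would expect reweighting to be easy. Reliability is a fixed function of rank, so a single positional coordinate can tell each token its correct weight. We show that bidirectional LSA cannot apply these weights, however deep it is. Two narrow layers suffice to match (1), but improving its constant by any fixed amount takes width proportional to the number of retrieved examples.

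**Contributions.** We identify a quantity $\mathcal I_k$, the information available when all but $k$ examples share one weight, and show that it governs the risk of LSA.

(i) For every noise profile, dimension and sample size, we bound the risk of all width-$D$ networks from below in terms of $\mathcal I_{D+O(d)}$. We bound the risk of an explicit two-layer network from above in terms of $\mathcal I_{D-O(d)}$ (Theorems 1 and 2).

(ii) We derive the exact asymptotic width–risk curve under DPN. We also give a profile on which no network of bounded width is consistent (Theorems 3 and 4).

(iii) We show that causal LSA can apply all the inverse-variance weights at a width independent of the prompt length (Theorem 5).

## 2 Related work

Trained one-layer LSA performs a preconditioned gradient step on i.i.d. regression prompts [3, 4, 5]. Guo et al. [2] introduced DPN and analyzed one pretrained layer under it, and [1] added the comparison with OLS.

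The closest work on sample weighting shows that convolutional filters [6] and gates [7] implement weighted gradient steps and can outperform a plain LSA layer. Arda et al. [8] compare the aggregation kernels of one-layer attention and state-space models, and prove lower bounds for deeper models on routing tasks. Other lower bounds for deep LSA concern the depth needed for ill-conditioned regression [9] and finite-sample gaps in autoregression [10]. These results do not determine whether depth and positional embeddings can substitute for a weighting mechanism, or at what width. Ding et al. [11] find that causal masking is inferior to full attention for the gradient-descent construction on i.i.d. prompts. Our separation goes in the other direction and holds against all bidirectional weights.

Several of our tools are known:

- Deep LSA acts on tokens by a linear map determined by their Gram matrix, as observed by Vladymyrov et al. [12].
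- We pass from information to risk by the van Trees argument [13].
- We bound the score of a statistic by Gaussian integration by parts, as in the Malliavin approach to inference [14].
- Our constructions use one Newton–Schulz step, an iteration that attention is known to implement [15].

The inefficiency of OLS under unequal variances is classical [16]. The new ingredient is a sharp bound on the information in the unweighted Gram matrix together with an arbitrary $k$-dimensional sketch of the labels, with no condition on the ratios between noise levels.

## 3 Problem setup

**Data model.** A *profile* is a list $(a_i,\delta_i,\sigma_i)_{i=1}^N$ with $a_i\in\mathbb R$ and $\delta_i,\sigma_i>0$. The prompt consists of a query $x_q$ and examples

$$
x_i=a_ix_q+\delta_ig_i,\qquad y_i=x_i^\top\theta+\sigma_i\xi_i,
$$

where $x_q,g_i\sim\mathcal N(0,I_d)$ and $\xi_i\sim\mathcal N(0,1)$ are independent. Put $\Omega=\operatorname{diag}(\sigma_i^2)$ and $\Lambda=\operatorname{diag}(\delta_i/\sigma_i)$. Stacking rows gives

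$$
X=ax_q^\top+\Omega^{1/2}\Lambda G,\qquad y=X\theta+\Omega^{1/2}\xi .
$$

All examples share the parameter $\theta$, which is the case of successful retrieval in [1].

**Linear attention networks.** A network of width $D$ starts from the tokens

$$
z_i=E\binom{x_i}{y_i}+p_i,\qquad z_q=E\binom{x_q}{0}+p_q,
$$

where $E\in\mathbb R^{D\times(d+1)}$ and $p_i,p_q\in\mathbb R^D$. Each layer updates every token, including the query, by

$$
z_i\leftarrow z_i+\sum_{h}\sum_{j=1}^N V_hz_j\,(z_j^\top W_hz_i),\tag{2}
$$

with its own matrices $V_h,W_h\in\mathbb R^{D\times D}$. The prediction $\hat y$ is a coordinate of the final query token. The numbers of layers and heads are arbitrary, and all parameters may depend on the profile and the task distribution. Networks are bidirectional, as in (2), unless we call them causal.

**Risk functional.** The excess risk is $\mathcal E(\hat y,\theta)=\mathbb E(\hat y-x_q^\top\theta)^2$. We write $\mathcal E_\pi(\hat y)$ for its average over an independent task $\theta\sim\pi$, and $\mathcal E^*(D)$ for the infimum of $\mathcal E_\pi$ over networks of width $D$. The Bayes risk is the infimum over all predictors.

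**Assumption 1 (Regular Task Distribution).** The prior $\pi$ has a $C^1$ density on $\mathbb R^d$, a finite second moment, and
$$
J_\pi:=\sup_{|u|=1}\mathbb E\big(u^\top\nabla\log\pi(\theta)\big)^2<\infty .
$$

This assumption is in force throughout. For $\pi=\mathcal N(0,I_d)$ we have $J_\pi=1$.

**Information with $k$ free weights.** Define

$$
\begin{aligned}
\mathcal I_k&:=\max_{|S|\le k}\left\{\sum_{i\in S}\frac{\delta_i^2}{\sigma_i^2}+\frac{\big(\sum_{i\notin S}\delta_i^2\big)^2}{\sum_{i\notin S}\delta_i^2\sigma_i^2}\right\}\\
&\phantom{:}=\sum_{i=1}^N\frac{\delta_i^2}{\sigma_i^2}-\min_{t\in\mathbb R,\ |S|\le k}\ \sum_{i\notin S}\Big(\frac{\delta_i}{\sigma_i}-t\delta_i\sigma_i\Big)^2,
\end{aligned}\tag{3}
$$

where $S\subseteq[N]$ and $0/0=0$. The two forms agree on minimizing over $t$. The sequence $\mathcal I_k$ is nondecreasing. It runs from the precision $\mathcal I_0$ associated with OLS to the precision $\mathcal I_N$ associated with inverse-variance weighting. The error terms will involve

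$$
\iota:=\max_i\frac{a_i^2+\delta_i^2}{\sigma_i^2},\qquad H:=\sum_i\frac{a_i^2}{\sigma_i^2}.
$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. The letter $C$ denotes universal constants.

## 4 Theoretical analysis: under arbitrary noise profiles

We first bound the information that reaches the output of a network (Section 4.1). We then convert this into a risk bound (Section 4.2) and give the corresponding construction (Section 4.3).

### 4.1 Information retained by linear attention

Call $\hat y$ a *$k$-sketch predictor* if, for some fixed $U\in\mathbb R^{N\times k}$, it is a measurable function of

$$
x_q,\quad X,\quad X^\top y,\quad y^\top y,\quad U^\top y.
$$

Any fine-tuning procedure that uses the labels only through the pooled squared loss gives a $0$-sketch predictor. This includes full-batch gradient methods, regularized variants, and the OLS proxy of [1].

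**Lemma 1 (Sketch Reduction).** *Every network of width $D$ is a $D$-sketch predictor.*

Two difficulties remain. The sketch $U$ may mix examples in any way. In addition, under unequal variances $y^\top y$ is not independent of the noise that the linear statistics leave unobserved. The next lemma handles the second difficulty.

**Lemma 2 (Information in One Quadratic Statistic).** *Let $R$ be an orthogonal projector on $\mathbb R^N$, let $v\in\operatorname{range}R$, and let $s_1\ge s_2\ge\cdots$ be the nonzero singular values of $R\Omega$. Suppose that $0\le c_j\le s_j^2$, that $\nu:=\sum_jc_j>0$, and that $\max_jc_j\le\nu/20$. Then for $\xi\sim\mathcal N(0,I_N)$,*

$$
\big\|\mathbb E[v^\top\xi\mid(I-R)\xi,\ \xi^\top\Omega\xi]\big\|_2\le C\,|\Omega v|/\sqrt\nu .
$$

**Lemma 3 (Information in a Sketched Gram Matrix).** *For each $\varepsilon\in(0,1)$ there is an integer $r\le C\varepsilon^{-3}$, depending only on $\varepsilon$, with the following property. Let $Q$ be an orthogonal projector of rank at most $k$, let $g,\xi\sim\mathcal N(0,I_N)$ be independent, and put $x=\Lambda g$. Then*

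$$
\big\|\mathbb E[x^\top\xi\mid g,\ Q\xi,\ x^\top\Omega\xi,\ \xi^\top\Omega\xi]\big\|_2^2\le(1+\varepsilon)\,\mathcal I_{k+r}+r\iota .
$$

**Proof sketch.** We pay in full for the score along a bounded number of leading singular directions. The rest of the spectrum is then flat enough for concentration and for Lemma 2. The information becomes, up to small errors,
$$\|\Lambda\|_F^2-\min_t\|P(\Lambda-t\Omega\Lambda)\|_F^2$$
for a projector $P$ of corank at most $k+r$. Since $\Lambda-t\Omega\Lambda$ is diagonal, a coordinate projector is extremal, and this yields (3).

### 4.2 Risk lower bound at arbitrary depth

**Theorem 1 (Finite-Sample Width Lower Bound).** *For each $\varepsilon\in(0,1)$ there is an integer $r\le C\varepsilon^{-3}$, depending only on $\varepsilon$, such that for every profile and every $k$-sketch predictor,*

$$
\mathcal E_\pi(\hat y)\ \ge\ \frac{d}{(1+\varepsilon)\,\mathcal I_{k+d+r}+r\iota+(d+2)H+J_\pi}.
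$$

*In particular, the right side with $k=D$ is a lower bound on $\mathcal E^*(D)$.*

The bound places no restriction on the size or precision of the parameters. Taking $k=N$ and $U=I_N$ gives a lower bound on the Bayes risk.

### 4.3 Risk upper bound with two layers

**Theorem 2 (Two-Layer Construction).** *For every profile and every $k\ge0$, there is a two-layer network of width $k+2d+4$, with at most three heads per layer, such that for all $\theta$,*

$$
\sqrt{\mathcal E(\hat y,\theta)}\ \le\ \sqrt{\frac d{\mathcal I_k}}+\frac{Cd^{5/2}\big(\sqrt\iota+\iota|\theta|\big)}{\mathcal I_k}.\tag{4}
$$

**Proof sketch.** Give inverse-variance weights to the maximizing set in (3) and a common weight to its complement. A rank-one correction removes the query-dependent mean of the covariates. The resulting weight matrix is a multiple of the identity plus a matrix supported on a subspace of dimension at most $k+2$. The positional embeddings store a basis of that subspace. The first layer applies the weights, and the second performs one Newton–Schulz correction.

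## 5 Theoretical analysis: under rank-dependent retrieval noise

In the asymptotic statements of this section, $d$ and $\pi$ are fixed. These statements also hold for the worst-case risk over $|\theta|\le B$, because (4) is pointwise in $\theta$ and Theorem 1 allows a prior supported in that ball.

### 5.1 Optimal LSA risk under Distance-Proportional Noise

The DPN profile of [1] has $m$ target examples with $(a_i,\delta_i^2,\sigma_i^2)=(0,1,\sigma^2)$. It also has $n$ retrieved examples with

$$
a_i=1,\qquad\delta_i^2=\gamma i^q,\qquad\sigma_i^2=\gamma\sigma^2i^q,
$$

indexed by rank $i\in[n]$. Fix $m$ and $q,\gamma,\sigma>0$. Define

$$
e_q(\kappa):=\kappa+\frac{2q+1}{(q+1)^2}\cdot\frac{(1-\kappa^{q+1})^2}{1-\kappa^{2q+1}}\quad(0\le\kappa<1),\qquad e_q(1):=1.
$$

**Theorem 3 (Exact Width–Risk Curve under DPN).** *Let $n\to\infty$ with $D\ge m+2d+4$ and $D/n\to\kappa\in[0,1]$. Then*

$$
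\mathcal E^*(D)=\frac{d\sigma^2}{n\,e_q(\kappa)}\,(1+o(1)),
$$

*and two layers attain this value. The Bayes risk is $(1+o(1))\,d\sigma^2/n$, and $e_q(\kappa)<1$ for every $\kappa<1$.*

At $\kappa=0$ the formula is exactly (1). Thus the constant found by Lad and Hao for OLS is the best possible for all LSA networks of sublinear width. The same lower bound holds for all fine-tuning procedures based on the pooled squared loss. At width $\kappa n$, an asymptotically optimal network gives inverse-variance weights to about $\kappa n$ top-ranked examples and treats the rest alike.

The table evaluates $1/e_q(\kappa)$, the limiting ratio of the optimal LSA risk to the Bayes risk.

| | $\kappa=0$ | $\kappa=0.1$ | $\kappa=0.5$ | $\kappa=1$ |
|---|---|---|---|---|
| $q=1$ | 1.33 | 1.20 | 1.02 | 1 |
| $q=2$ | 1.80 | 1.53 | 1.06 | 1 |
| $q=4$ | 2.78 | 2.17 | 1.19 | 1 |

### 5.2 Optimal LSA risk with distractors

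For other profiles the loss affects the rate. In the *distractor profile*, $N=2n$, $a_i=0$ and $\delta_i=1$. The first $n$ labels have noise variance $1$, and the last $n$ have noise variance $n$.

**Theorem 4 (Distractors Cannot Be Ignored).** *Under the distractor profile, for all $n$, $d$ and $D$,*

$$
\mathcal E^*(D)\ge\frac{d}{C\,(D+d+J_\pi)}.
$$

*If $D\to\infty$ with $D\le n/2$, then $\mathcal E^*(D)=(1+o(1))\,d/D$. The Bayes risk is $(1+o(1))\,d/n$.*

On the clean half alone $\mathcal I_0=n$, so width $2d+4$ achieves risk $(1+o(1))\,d/n$. Appending the noisy half keeps the risk of every bounded-width network away from zero. This happens even though the noisy positions are known in advance and may be flagged in the embeddings.

### 5.3 Architectural separation by causal masking

In a *causal* network, the inner sum in (2) runs over $j\le i$ for context token $i$. The query still attends to the whole context.

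**Theorem 5 (Causal LSA Reweights at Constant Width).** *For every profile there is a three-layer causal network of width $2d^2+5d+7$ that satisfies (4) with $k=N$. Under both the DPN and distractor profiles, its risk is $1+o(1)$ times the Bayes risk.*

**Proof sketch.** The first layer stores in each token the unweighted moments of its prefix. The second pairs these moments with the positional coordinate $w_i-w_{i+1}$, where $w_i=\sigma_i^{-2}$. Summation by parts then produces the weighted moments. The third layer forms the prediction.

## 6 Conclusion

The ability of bidirectional linear attention to reweight its context is set by its width. Under DPN, two narrow layers match OLS, further depth does not improve the leading term, and $e_q(\kappa)$ gives the exact gain from additional width. With distractors, bounded-width networks are inconsistent. In both models, a causal mask makes the Bayes risk asymptotically attainable at a width independent of the retrieval volume.

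## 7 Limitations

The lower bound concerns the architecture (2). It does not cover softmax, gating, rotary embeddings, or token-wise nonlinearities such as MLPs and normalization layers. The constructions show that good parameters exist, and we do not prove that training finds them.

Theorems 1 and 2 hold in every dimension, but we show that they match only for fixed $d$ and for profiles where $\iota$ and $H$ are negligible relative to $\mathcal I_D$. We do not determine the optimal risk of a single layer. Finally, the data are Gaussian, the profile is known, and all examples come from the target task.

## A Technical preliminaries

Here $\xi$ is a standard Gaussian vector.

**Theorem A.1 (Gaussian Hypercontractivity [17, Chapter 5]).** *If $f$ is a polynomial of degree at most $\ell$ and $p\ge2$, then $\|f(\xi)\|_p\le C_{p,\ell}\|f(\xi)\|_2$.*

By Minkowski's inequality, the same bound holds for the Euclidean norm of a vector of such polynomials. In particular, $|A\xi|$ and $\xi^\top A\xi-\operatorname{tr}A$ have $L^p$ norm at most $C_p\|A\|_F$.

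**Theorem A.2 (Gaussian Integration by Parts).** *Let $w$ be a $C^1$ vector field and $\phi$ a $C^1$ function, both of polynomial growth together with their derivatives. Then*
$$\mathbb E[w^\top\nabla\phi]=\mathbb E[(\xi^\top w-\operatorname{div}w)\phi].$$

**Theorem A.3 (Weyl's Inequality).** *If $A-B$ has rank at most one, their singular values, in decreasing order, satisfy $s_j(B)\ge s_{j+1}(A)$.*

**Lemma A.1 (Negative Moments).** *Let $h$ be a positive integer and $Z=\sum_jc_j\xi_j^2$, where $\sum_jc_j=1$ and $0\le c_j\le1/h$. Then $\mathbb EZ^{-p}\le\mathbb E(\chi_h^2/h)^{-p}$ for all $p>0$. In particular, for $h\ge20$ we have $\mathbb EZ^{-1}\le h/(h-2)$ and $\mathbb EZ^{-8}\le C$.*

*Proof.* For $t\ge0$, concavity gives $\log(1+2tc_j)\ge hc_j\log(1+2t/h)$. Hence

$$
\mathbb Ee^{-tZ}=\prod_j(1+2tc_j)^{-1/2}\le(1+2t/h)^{-h/2}.
$$

The right side is the Laplace transform of $\chi_h^2/h$. Integrate against $t^{p-1}/\Gamma(p)$. For the last claim, apply the result with $h=20$. ∎

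## B Proofs for Section 4 (arbitrary noise profiles)

### B.1 Auxiliary lemmas (Lemmas 1–3)

**Proof of Lemma 1.** Let $z_i^0$ be the initial tokens and put $\Gamma=\sum_{j=1}^Nz_j^0z_j^{0\top}$. Suppose the input to a layer is $z_i=Az_i^0$ for every token. By (2), its output has the same form, with $A$ replaced by

$$
\Big(I+\sum_hV_hA\Gamma A^\top W_h\Big)A.
$$

By induction, the prediction is a function of $\Gamma$ and $x_q$. Let $U$ have rows $p_i^\top$ and put $Z=[X,y]$. Then

$$
\Gamma=EZ^\top ZE^\top+EZ^\top U+U^\top ZE^\top+U^\top U,
$$

which is a function of $X$, $X^\top y$, $y^\top y$ and $U^\top y$. ∎

The proof also applies if tokens attend to the query, since this only adds $z_q^0z_q^{0\top}$ to $\Gamma$.

**Proof of Lemma 2.** Rescale $\Omega$ and the $c_j$ so that $\nu=1$. Take a singular value decomposition $R\Omega=\sum_js_je_jf_j^\top$ and define

$$
K=\sum_j\frac{c_j}{s_j}e_jf_j^\top,\qquad B=\sum_jc_jf_jf_j^\top,\qquad Z=\xi^\top B\xi .
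$$

Then $RK=K$ and $\Omega K=(R\Omega)^\top K=B$. Also $\|K\|_F\le1$ and $\|B\|_F\le1$. Lemma A.1 gives $\mathbb EZ^{-8}\le C$.

For $\eta>0$ define the vector field

$$
w_\eta(\xi)=\frac{v^\top\Omega\xi}{Z+\eta}\,K\xi .
$$

Let $\phi=\psi((I-R)\xi,\xi^\top\Omega\xi)$, where $\psi$ is smooth and compactly supported. Both $v$ and $w_\eta$ lie in the range of $R$. Writing $\partial_2\psi$ for the derivative in the last argument, we get

$$
v^\top\nabla\phi=2(\partial_2\psi)\,v^\top\Omega\xi,\qquad w_\eta^\top\nabla\phi=\frac Z{Z+\eta}\,v^\top\nabla\phi .
$$

Theorem A.2 and dominated convergence now give

$$
\mathbb E[(v^\top\xi)\phi]=\mathbb E[v^\top\nabla\phi]=\lim_{\eta\downarrow0}\mathbb E\big[(\xi^\top w_\eta-\operatorname{div}w_\eta)\phi\big].\tag{5}
$$

By direct differentiation,

$$
\xi^\top w_\eta-\operatorname{div}w_\eta
=\frac{(v^\top\Omega\xi)(\xi^\top K\xi-\operatorname{tr}K)-v^\top\Omega K\xi}{Z+\eta}
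+\frac{2(v^\top\Omega\xi)(B\xi)^\top K\xi}{(Z+\eta)^2}.
$$

Each numerator has $L^4$ norm at most $C|\Omega v|$, by Theorem A.1 and Hölder's inequality. The variables $Z^{-1}$ and $Z^{-2}$ have $L^4$ norm at most $C$. Hence the expression has $L^2$ norm at most $C|\Omega v|$, uniformly in $\eta$.

By (5), $|\mathbb E[(v^\top\xi)\phi]|\le C|\Omega v|\,\|\phi\|_2$. Such $\phi$ are dense among the square-integrable functions of $((I-R)\xi,\xi^\top\Omega\xi)$, which proves the lemma. ∎

**Proof of Lemma 3.** Let $\mathcal F$ be the conditioning $\sigma$-field. By monotonicity of $\mathcal I_k$, we may assume $\operatorname{rank}Q=k$. We show that for every integer $h\ge21$,

$$
\big\|\mathbb E[x^\top\xi\mid\mathcal F]\big\|_2\le\big(1+C/\sqrt h\big)\sqrt{\mathcal I_{k+2h}}+C\sqrt{h\iota}.\tag{6}
$$

The lemma follows by taking $h$ of order $\varepsilon^{-2}$ and using $(A+B)^2\le(1+\varepsilon/3)A^2+(1+3/\varepsilon)B^2$.

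If $k+2h\ge N$, then (6) holds because $\|x^\top\xi\|_2^2=\mathcal I_N$. So assume $k+2h<N$. We use $\|\Lambda\|_{\rm op}^2\le\iota$ throughout.

*Step 1: Splitting the score.* Put $P=I-Q$ and define four deterministic orthogonal projectors:

- $P_1$ projects onto the top $h$ left singular vectors of $P\Omega$, and $P_2=P-P_1$.
- $P_3$ projects onto the top $h$ left singular vectors of $P_2\Omega\Lambda$, and $P_4=P_2-P_3$.

Since $\Omega$ and $\Lambda$ are invertible, $P_4$ has rank $N-k-2h\ge1$. Set

$$
b=P_2\Omega x,\qquad\beta=\frac{b^\top x}{|b|},\qquad v=P_2x-\beta\frac b{|b|}.
$$

Almost surely $b\ne0$. The vector $v$ lies in the range of $P_2$, and $v^\top\Omega x=v^\top b=0$. The decomposition $x-v=(I-P_2)x+\beta b/|b|$ is orthogonal, so

$$
Y^2:=\|(x-v)^\top\xi\|_2^2=\|(I-P_2)\Lambda\|_F^2+\|\beta\|_2^2 .
$$

Conditional expectation is an $L^2$ contraction. Therefore

$$
\big\|\mathbb E[x^\top\xi\mid\mathcal F]\big\|_2\le Y+\big\|\mathbb E[v^\top\xi\mid\mathcal F]\big\|_2.\tag{7}
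$$

*Step 2: Bounding $\beta$.* Let $f=\|P_4\Omega\Lambda\|_F>0$ and $\mu=\operatorname{tr}(\Lambda\Omega P_4\Lambda)$. Let $t_1\ge t_2\ge\cdots$ be the nonzero singular values of $P_2\Omega\Lambda$. Then $|b|^2=\sum_jt_j^2\zeta_j^2$ for independent standard Gaussians $\zeta_j$.

The truncated coefficients $\min(t_j,t_h)^2$ sum to $ht_h^2+f^2$, and each is at most a $1/h$ fraction of this sum. Hence $|b|^2\ge f^2Z$ with $Z$ as in Lemma A.1, and

$$
\big\||b|^{-1}\big\|_2\le\sqrt{\frac h{h-2}}\,\frac1f,\qquad\big\||b|^{-1}\big\|_4\le\frac Cf .
$$

Since $b^\top x=b^\top P_3x+x^\top\Omega P_4x$,

$$
|\beta|\le|P_3x|+\frac{|\mu|}{|b|}+\frac{|x^\top\Omega P_4x-\mu|}{|b|}.
$$

We have $\mathbb E|P_3x|^2\le h\iota$. Theorem A.1 gives $\|x^\top\Omega P_4x-\mu\|_4\le C\|\Lambda\Omega P_4\Lambda\|_F\le C\sqrt\iota\,f$. Thus

$$
\|\beta\|_2\le\sqrt{\frac h{h-2}}\,\frac{|\mu|}f+C\sqrt{h\iota}.\tag{8}
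$$

*Step 3: Coordinate subspaces are extremal.* Minimizing a quadratic in $t$ shows that

$$
\|(I-P_4)\Lambda\|_F^2+\frac{\mu^2}{f^2}=\|\Lambda\|_F^2-\min_t\|P_4(\Lambda-t\Omega\Lambda)\|_F^2.\tag{9}
$$

For each $t$,

$$
\|P_4(\Lambda-t\Omega\Lambda)\|_F^2=\sum_i(P_4)_{ii}\Big(\frac{\delta_i}{\sigma_i}-t\delta_i\sigma_i\Big)^2.
$$

The numbers $(P_4)_{ii}$ lie in $[0,1]$ and sum to $N-k-2h$. The last sum is therefore at least the sum of the $N-k-2h$ smallest squares. By (3), the quantity in (9) is at most $\mathcal I_{k+2h}$. Combining this with (8) and $I-P_2\preceq I-P_4$ gives

$$
Y\le\sqrt{\frac h{h-2}}\sqrt{\mathcal I_{k+2h}}+C\sqrt{h\iota}.\tag{10}
$$

*Step 4: The quadratic statistic.* Condition on $g$, and let $R$ project onto $\operatorname{range}(P)\cap(\Omega x)^\perp$. Then $v\in\operatorname{range}R$. Observing $(Q\xi,x^\top\Omega\xi)$ is equivalent to observing $(I-R)\xi$.

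Let $s_1\ge\cdots\ge s_{N-k}>0$ be the nonzero singular values of $P\Omega$. Since $P-R$ has rank one, Theorem A.3 gives $s_j(R\Omega)\ge s_{j+1}$. Take $c_j=\min(s_{j+1},s_h)^2$ for $1\le j<N-k$. Their sum is

$$
\nu=(h-1)s_h^2+\|P_2\Omega\|_F^2,
$$

so $c_j\le\nu/20$ and Lemma 2 applies. Note that $\nu$ does not depend on $g$.

Since $\|\Omega P_2\|_{\rm op}\le s_h$, we have $|\Omega v|\le|\Omega P_2x|+s_h|\beta|$. Moreover,
$$\mathbb E|\Omega P_2x|^2\le\iota\|P_2\Omega\|_F^2\le\iota\nu.$$
Taking the $L^2$ norm over $g$ in Lemma 2, and using $\|\beta\|_2\le Y$, yields

$$
\big\|\mathbb E[v^\top\xi\mid\mathcal F]\big\|_2\le C\Big(\sqrt\iota+\frac Y{\sqrt{h-1}}\Big).
$$

Together with (7) and (10), this proves (6). ∎

### B.2 Proof of Theorem 1

Assume $\mathcal E_\pi(\hat y)<\infty$, since otherwise there is nothing to prove. In Steps 1–3 we condition on $x_q\ne0$. Write

$$
\rho=|x_q|^2,\qquad u=x_q/\sqrt\rho,\qquad g=Gu,\qquad G_\perp=G(I-uu^\top).
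$$

Then $g$ is standard Gaussian, and $g,G_\perp,\xi,\theta$ are independent.

*Step 1: The van Trees identity.* Given the full prompt, the posterior density of $\theta$ is

$$
p(\theta)\propto\pi(\theta)\exp\big(-\tfrac12|\Omega^{-1/2}(y-X\theta)|^2\big).
$$

Its logarithmic derivative in direction $u$ is

$$
\Psi=(\Lambda g)^\top\xi+\Psi_0,\qquad\Psi_0=\sqrt\rho\,a^\top\Omega^{-1/2}\xi+u^\top\nabla\log\pi(\theta).
$$

Both $\Psi$ and $\hat y-x_q^\top\theta$ are square integrable. Hence, for almost every prompt, the $C^1$ function $\theta\mapsto(\hat y-x_q^\top\theta)p(\theta)$ and its derivative in direction $u$ are integrable. That derivative therefore integrates to zero. Averaging over the prompt gives

$$
\mathbb E[(\hat y-x_q^\top\theta)\Psi]=\sqrt\rho.\tag{11}
$$

*Step 2: What the predictor depends on.* Let $Q$ project onto the span of the columns of

$$
\Omega^{1/2}U,\qquad\Omega\Lambda G_\perp,\qquad\Omega^{1/2}a,\qquad\Omega^{-1/2}a.
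$$

Its rank is at most $k+d+1$. Let $\mathcal F$ be generated by $\theta$, $G$, $Q\xi$, $(\Lambda g)^\top\Omega\xi$ and $\xi^\top\Omega\xi$. The vector

$$
X^\top\Omega^{1/2}\xi=x_q\,a^\top\Omega^{1/2}\xi+G_\perp^\top\Lambda\Omega\xi+u\,(\Lambda g)^\top\Omega\xi
$$

is $\mathcal F$-measurable. Expanding $y=X\theta+\Omega^{1/2}\xi$ shows that $X^\top y$, $y^\top y$ and $U^\top y$ are $\mathcal F$-measurable too. So are $\hat y-x_q^\top\theta$ and $\Psi_0$. By (11) and Cauchy–Schwarz,

$$
\rho\le\|\hat y-x_q^\top\theta\|_2^2\;\big\|\mathbb E[\Psi\mid\mathcal F]\big\|_2^2.\tag{12}
$$

*Step 3: Bounding the information.* The vector $g$ is centered and independent of $(\xi,\Psi_0)$, so $\mathbb E[(\Lambda g)^\top\xi\,\Psi_0]=0$. Hence

$$
\big\|\mathbb E[\Psi\mid\mathcal F]\big\|_2^2=\big\|\mathbb E[(\Lambda g)^\top\xi\mid\mathcal F]\big\|_2^2+\|\Psi_0\|_2^2 .
$$

The last term is at most $\rho H+J_\pi$. Given $(\theta,G_\perp)$, the projector $Q$ is fixed, so Lemma 3 bounds the first term. After increasing $r$ by one, (12) gives

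$$
\mathbb E[(\hat y-x_q^\top\theta)^2\mid x_q]\ge\frac\rho{A+\rho H},\qquad A:=(1+\varepsilon)\mathcal I_{k+d+r}+r\iota+J_\pi .
$$

*Step 4: Averaging over the query.* We have $\mathbb E\rho=d$ and $\mathbb E\rho^2=d(d+2)$. By Cauchy–Schwarz,

$$
\mathbb E\frac\rho{A+\rho H}\ge\frac{(\mathbb E\rho)^2}{\mathbb E[\rho(A+\rho H)]}=\frac d{A+(d+2)H}.\qquad∎
$$

### B.3 Proof of Theorem 2

*Step 1: The estimator.* Write $\mathcal I=\mathcal I_k$ and let $S$ attain the maximum in (3). Put

$$
t=\frac{\sum_{i\notin S}\delta_i^2}{\sum_{i\notin S}\delta_i^2\sigma_i^2},\qquad
w_i=\begin{cases}\sigma_i^{-2},&i\in S,\\ t,&i\notin S.\end{cases}
$$

Then

$$
\sum_iw_i\delta_i^2=\sum_iw_i^2\delta_i^2\sigma_i^2=\mathcal I,\qquad\sum_iw_i^2\delta_i^2(\delta_i^2+a_i^2)\le\iota\mathcal I.\tag{13}
$$

Let $T=\operatorname{diag}(\delta_i)$, and let $\Pi$ be the orthogonal projector onto $(T^{-1}a)^\perp$. Define

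$$
M=\mathcal I^{-1}T^{-1}\Pi T\operatorname{diag}(w)=\mathcal I^{-1}\big(\operatorname{diag}(w)-bc^\top\big),\tag{14}
$$

where $b=T^{-2}a/|T^{-1}a|^2$ and $c=\operatorname{diag}(w)a$. If $a=0$, take $b=c=0$. The predictor is

$$
\hat y=x_q^\top(2I_d-X^\top MX)\,X^\top My.\tag{15}
$$

*Step 2: Its risk.* Since $X=ax_q^\top+TG$, we have $X^\top M=\mathcal I^{-1}G^\top\Pi T\operatorname{diag}(w)$. Put $\Delta=X^\top MX-I_d$ and $\zeta=X^\top M\Omega^{1/2}\xi$. Then

$$
\hat y-x_q^\top\theta=x_q^\top\zeta-x_q^\top\Delta\zeta-x_q^\top\Delta^2\theta.\tag{16}
$$

The vector $\zeta$ is independent of $x_q$. By (13), each of its coordinates has second moment

$$
\mathcal I^{-2}\|\Pi T\operatorname{diag}(w)\Omega^{1/2}\|_F^2\le1/\mathcal I.
$$

Thus $\|x_q^\top\zeta\|_2\le\sqrt{d/\mathcal I}$. Next,

$$
\Delta=\big(\mathcal I^{-1}G^\top\Pi\operatorname{diag}(w_i\delta_i^2)G-I_d\big)+\mathcal I^{-1}G^\top\Pi T\operatorname{diag}(w)a\,x_q^\top .
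$$

By (13), and because $I-\Pi$ has rank at most one, each of

$$
\|\Pi\operatorname{diag}(w_i\delta_i^2)\|_F,\qquad|T\operatorname{diag}(w)a|,\qquad\big|\operatorname{tr}\big(\Pi\operatorname{diag}(w_i\delta_i^2)\big)-\mathcal I\big|
$$

is at most $\sqrt{\iota\mathcal I}$. So each entry of $\Delta$ is a Gaussian polynomial of degree at most two with $L^2$ norm at most $C\sqrt{\iota/\mathcal I}$.

By Theorem A.1, the $L^6$ norms of $|x_q|$, $\|\Delta\|_F$ and $|\zeta|$ are at most $C\sqrt d$, $Cd\sqrt{\iota/\mathcal I}$ and $C\sqrt{d/\mathcal I}$, respectively. Applying Hölder's inequality to the last two terms of (16) gives (4).

*Step 3: The network.* Let the columns of $U$ be an orthonormal basis for the span of $b$, $c$ and the coordinate vectors indexed by $S$. There are at most $k+2$ columns. With $\tau=t/\mathcal I$, equation (14) gives $M=\tau I_N+UAU^\top$ for some matrix $A$.

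Each token has slots $(x,y,p,s,v)$ of dimensions $d$, $1$, at most $k+2$, $d$ and $1$. The slots $x$ and $y$ hold the input. Initially $p_i^\top$ is the $i$-th row of $U$, the query has $p_q=0$, and all $s$ and $v$ slots are zero.

The first layer has three heads:

| Score | Value written |
|---|---|
| $x_j^\top x_i$ | $x_j$ into $s$, and $p_j$ into $p$ |
| $p_j^\top p_i$ | $-p_j$ into $p$ |
| $p_i^\top Ap_j$ | $y_j$ into $v$ |

Since $U^\top U=I$, the second head erases the original positional embedding. After this layer every token has $s_i=X^\top Xx_i$ and $p_i=U^\top Xx_i$. Every context token also has $\tau y_i+v_i=(My)_i$.

The second layer has one head, which writes the value $\tau y_j+v_j$ into the $y$ slot. Its score at the query is

$$
2x_j^\top x_q-\tau x_j^\top s_q-p_q^\top Ap_j=x_q^\top(2I_d-X^\top MX)x_j .
$$

The query's $y$ slot was zero, so it now equals (15). The width is at most $k+2d+4$, and any unused coordinates are set to zero. ∎

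## C Proofs for Section 5 (rank-dependent retrieval noise)

### C.1 Proof of Theorem 3

*Step 1: Removing the target examples.* Every example has $\sigma_i=\sigma\delta_i$. After rescaling $t$, equation (3) reads

$$
\sigma^2\mathcal I_k=m+n-\min_{t,\,|S|\le k}\sum_{i\notin S}(1-t\delta_i^2)^2.
$$

Define the corresponding quantity for the retrieved examples alone:

$$
n_k=n-\min_{t,\,|S|\le k}\sum_{i\in[n]\setminus S}(1-ti^q)^2.
$$

Dropping the nonnegative target terms gives $\sigma^2\mathcal I_k\le m+n_k$. For $k\ge m$, placing all target examples in $S$ gives $\sigma^2\mathcal I_k\ge m+n_{k-m}$.

*Step 2: Computing $n_k$.* Let $k<n$. For any $S$ with $|S|\le k$, the optimal $t$ is positive. For $t>0$, the $n-k$ smallest values of $(1-ti^q)^2$ can be chosen at consecutive ranks. Hence

$$
n_k=k+\max_{s\in\{0,\dots,k\}}F(s),\qquad F(s)=\frac{\big(\sum_{j=1}^{n-k}(s+j)^q\big)^2}{\sum_{j=1}^{n-k}(s+j)^{2q}}.
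$$

For real $s\ge0$, let $V$ take the value $s+j$ with probability proportional to $(s+j)^q$. Then

$$
(\log F)'(s)=2q\left(\mathbb EV^{-1}-\frac{\mathbb E[V^{-1}V^q]}{\mathbb EV^q}\right)\ge0,
$$

because a decreasing and an increasing function of $V$ have nonpositive covariance. The maximum is therefore at $s=k$, and

$$
n_k=k+\frac{\big(\sum_{i=k+1}^ni^q\big)^2}{\sum_{i=k+1}^ni^{2q}}.
$$

If $k/n\to\kappa<1$, Riemann sums give

$$
\frac{n_k}n\to\kappa+\frac{\big(\int_\kappa^1x^q\,dx\big)^2}{\int_\kappa^1x^{2q}\,dx}=e_q(\kappa).
$$

This is strictly less than $1$ by Cauchy–Schwarz, since $x^q$ is not constant. If $\kappa=1$, then $n_k/n\to1$ because $\min(k,n)\le n_k\le n$.

*Step 3: Applying the bounds.* Here $\iota\le(1+1/\gamma)/\sigma^2$ and $H=(\gamma\sigma^2)^{-1}\sum_{i\le n}i^{-q}=o(n)$. Apply Theorem 1, let $n\to\infty$, and then let $\varepsilon\downarrow0$. This gives

$$
\liminf_n\,n\,\mathcal E^*(D)\ge d\sigma^2/e_q(\kappa).
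$$

For the upper bound, apply Theorem 2 with $k=D-2d-4\ge m$, square (4), and average over $\pi$. Taking $k=N$ in both theorems gives the Bayes risk. ∎

### C.2 Proof of Theorem 4

Here $\iota=1$, $H=0$ and $\mathcal I_N=n+1$. Let $k\le2n/3$. Choosing $k$ clean examples for $S$ gives $\mathcal I_k\ge k$. Conversely, any $S$ with $|S|\le k$ leaves out at least $n/3$ noisy examples. Thus

$$
k\le\mathcal I_k\le k+\frac{(2n)^2}{n^2/3}=k+12.\tag{17}
$$

For $k>2n/3$ we have $\mathcal I_k\le n+1\le\frac32k+1$. So $\mathcal I_k\le\frac32k+12$ for all $k$, and Theorem 1 with $\varepsilon=1/2$ gives the first claim.

Now let $D\to\infty$ with $D\le n/2$. For each fixed $\varepsilon$, (17) eventually applies at both $k=D+d+r$ and $k=D-2d-4$. Theorems 1 and 2, followed by $\varepsilon\downarrow0$, give $D\,\mathcal E^*(D)\to d$. Taking $k=N$ in both theorems gives the Bayes risk. ∎

### C.3 Proof of Theorem 5

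We implement (15) with $S=[N]$, so that $w_i=\sigma_i^{-2}$ and $\mathcal I=\mathcal I_N$. The bound (4) then follows from Step 2 of Appendix B.3.

A causal head in which $V_h$ and $W_h$ each have one nonzero entry adds, to a chosen coordinate of token $i$, a multiple of

$$
z_{i,l_1}\sum_{j\le i}z_{j,l_2}z_{j,l_3},
$$

for any chosen coordinates $l_1,l_2,l_3$. A layer can therefore write any linear combination of such terms into any coordinate.

Write $u_j=(x_j^\top,y_j)^\top$ and set $w_{N+1}=0$. Give context token $i$ the five positional coordinates

$$
1,\qquad w_i-w_{i+1},\qquad b_i,\qquad c_i,\qquad\ell_i=\mathbf 1\{i=N\},
$$

with $b,c$ as in (14). The query's positional coordinates are zero, and all other slots start at zero.

*Layer 1* writes

$$
\Gamma_i=\sum_{j\le i}x_ju_j^\top,\qquad\alpha_i=\ell_i\sum_{j\le i}b_jx_j,\qquad\beta_i=\ell_i\sum_{j\le i}c_ju_j .
$$

The first expression uses the constant coordinate as its outer factor.

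*Layer 2* writes the $d\times(d+1)$ matrix

$$
[A_i,f_i]=\frac{\ell_i}{\mathcal I}\sum_{j\le i}\Big((w_j-w_{j+1})\Gamma_j-\alpha_j\beta_j^\top\Big).
$$

This vanishes for $i<N$. Summation by parts gives $\sum_{j\le N}(w_j-w_{j+1})\Gamma_j=\sum_jw_jx_ju_j^\top$. By (14), it follows that $A_N=X^\top MX$ and $f_N=X^\top My$.

*Layer 3* writes

$$
x_q^\top\sum_{j\le N}(2f_j\cdot1-A_jf_j)
$$

into the query's label slot, where the factor $1$ is the constant coordinate of token $j$. This equals (15).

The width is

$$
(d+1)+5+d(d+1)+(2d+1)+d(d+1)=2d^2+5d+7.
$$

Under both profiles, (4) gives risk at most $(1+o(1))\,d/\mathcal I_N$. By Appendices C.1 and C.2, this matches the Bayes risk. ∎
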